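# The median heuristic for balanced samples: phase transitions and stable limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median heuristic sets the bandwidth of a kernel from the median distance between observations. For two samples drawn from fixed distributions, it is known to be asymptotically normal at rate $\sqrt n$. We ask what it selects when the samples have the same size and move apart. For Gaussian samples at distance $\mu$, the known central limit theorem fails beyond $\mu^2=12\log n$, and consistency fails beyond $\mu^2=16\log n$. After that point the fluctuations are of order $n^{-1/6+o(1)}$, and the MMD statistic decreases as the samples separate. For tails $\exp(-\|x\|^\beta)$ with $1<\beta<1.533\ldots$, a further transition leads to non-Gaussian stable limits, whose index we compute. For separated Gaussian samples, we prove that normality survives in arbitrary dimension.

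## 1 Introduction

The kernel two-sample test compares two distributions through their maximum mean discrepancy, or MMD (Gretton et al., 2012). Its usual kernel is $\exp(-\|x-y\|^2/H_n)$, where $H_n$ is the median squared distance between the $n$ pooled observations. This choice is the *median heuristic*.

Garreau, Jitkrittum and Kanagawa (2017) proved that $H_n$ is asymptotically normal around the median of a mixture. If the first sample holds a fraction $\alpha$ of the data, this mixture gives weight $\alpha^2+(1-\alpha)^2$ to distances within a sample and $2\alpha(1-\alpha)$ to distances between the samples. They also showed that a gap opens between the two kinds of distances when the distributions are far apart. For $\alpha\neq1/2$, the median then lies below the gap.

When $\alpha=1/2$, both weights equal $1/2$ and the theoretical median falls inside the gap. This is the most common design. It is also the design of their numerical study, which replaces $H_n$ by the theoretical median. Our question is what the heuristic really selects in this case, and how it fluctuates.

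We answer this question for all separations, in spherical location models with log-concave tails. Below a first threshold, the theorem of Garreau et al. remains valid. Above it, $H_n$ exceeds the theoretical median with probability tending to one. Above a second threshold the two are no longer equivalent, and the ratio of the bandwidths increases to $2$. The limit law is Gaussian or stable according to an explicit criterion, and the MMD statistic inherits it.

Other analyses of the heuristic compare it with the mean pairwise distance (Reddi et al., 2015; Ramdas et al., 2015), or replace it by a deterministic bandwidth (Yan and Zhang, 2023). For order statistics of pairwise distances, central ranks give Gaussian limits (Mayer, 2009; Dehling and Fried, 2012), and extreme ranks are described by Poisson approximation (Silverman and Brown, 1978; Lao and Mayer, 2008). Our problem lies between these regimes: although $H_n$ is a median, it behaves like an order statistic of intermediate rank. We know of no earlier limit theorem for the heuristic in this situation.

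Section 2 describes the setting and Section 3 contains the main results. Section 4 draws their consequences for the MMD. We sketch the arguments in the text and give the full proofs in the Appendix.

## 2 Setting

For each $n=M+N$ we observe independent vectors $X_1,\dots,X_M\sim P_n$ and $Y_1,\dots,Y_N\sim Q_n$ in $\mathbb R^d$. A prime denotes an independent copy, $\Phi$ is the standard normal distribution function, and $\Rightarrow$ is convergence in law. Set
$$T_{XX}=\|X-X'\|^2,\qquad T_{YY}=\|Y-Y'\|^2,\qquad T_{XY}=\|X-Y\|^2 .$$
With $\alpha=M/n$, let $F_n$ be the distribution function of their mixture with weights $\alpha^2$, $(1-\alpha)^2$ and $2\alpha(1-\alpha)$. The *theoretical median* is $m_n=F_n^{-1}(1/2)$.

### 2.1 Median heuristic

Let $\widehat F_n$ be the empirical distribution function of the $\binom n2$ squared distances. As in Garreau et al., $H_n=\widehat F_n^{-1}(1/2)$. We write $R_n=\sqrt{H_n}$.

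There are $I=\binom M2+\binom N2$ *intra-distances*, within a sample, and $MN$ *inter-distances*. Define
$$D(r)=\#\{\text{inter-distances}\le r\}-\#\{\text{intra-distances}>r\}.$$
Exactly $I+D(r)$ distances are at most $r$. Therefore
$$R_n\le r\iff D(r)\ge\kappa_n,\qquad \kappa_n=\frac{MN-I}{2}=\frac{n-(M-N)^2}{4}. \tag{1}$$

One may instead take the median of the full $n\times n$ distance matrix, including its zero diagonal. We call this the *full-matrix variant*. It satisfies (1) with $\kappa_n=-(M-N)^2/4$. Unless stated otherwise, $H_n$ is the standard version.

### 2.2 Location model

Let $\xi$ have density $e^{-V(\|x\|)}$ on $\mathbb R^d$. Here $V:[0,\infty)\to\mathbb R$ is convex and nondecreasing, and for some $\beta>1$ we have $V(tx)/V(t)\to x^\beta$ as $t\to\infty$, for all $x>0$. The standard Gaussian law has $\beta=2$. Define $\ell_n$ by $V(\ell_n)=\log n$, so that $\ell_n$ is asymptotically the radius of a sample.

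**Assumption 2.1 (Shifted samples).** The dimension $d$ and the function $V$ are fixed. The laws $P_n$ and $Q_n$ are those of $\xi$ and $\xi+\mu_n\mathbf e$, where $\mu_n\ge0$ and $\mathbf e$ is a unit vector. Either $\kappa_n\ge0$ for all $n$, or $\kappa_n<0$ for all $n$. The following limits exist:
$$u=\lim\frac{\mu_n}{4\ell_n}\in[0,\infty],\qquad \gamma=\lim\frac{\log(1+|\kappa_n|)}{\log n}\in[0,2).$$

We use the notation
$$v=(1-\gamma/2)^{1/\beta},\qquad w=\min(u,v),\qquad \tau=1+2^{-1/(\beta-1)}\in(1,2).$$
When $M=N$, we have $v=2^{-1/\beta}$ for the standard heuristic and $v=1$ for the full-matrix variant.

The function $\Delta(r)=\mathbb ED(r)$ is continuous and strictly increasing. We define $r_n$ by $\Delta(r_n)=\kappa_n$.

## 3 Main results

### 3.1 Choice between intra- and inter-distances

Our first result holds for arbitrary distributions and dimensions. Given thresholds $t_n$, put
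$$\pi_n=\mathbb P(T_{XX}>t_n)+\mathbb P(T_{YY}>t_n)+\mathbb P(T_{XY}\le t_n).$$

**Lemma 3.1 (Side of the gap).** *Suppose that $n\pi_n\to0$ and $(M-N)/\sqrt n\to z$. Then $\mathbb P(H_n>t_n)$ tends to $1$ if $|z|<1$, and to $0$ if $|z|>1$. If instead each observation is assigned to a sample by a fair coin, this probability tends to $2\Phi(1)-1\approx0.68$.*

Thus an imbalance of order $\sqrt n$ moves the bandwidth across the whole gap.

### 3.2 Limit laws of the median distance

For $a\in(1,2)$ and $\theta\in[0,1]$, let $\mathcal S(a,\theta)$ be the centred stable law whose Lévy measure gives mass $\theta t^{-a}$ to $(-\infty,-t)$ and $(1-\theta)t^{-a}$ to $(t,\infty)$. Set
$$\rho(w)=\begin{cases}\frac12-\big(2-(2/\tau)^{\beta-1}\big)w^\beta,&2w\le\tau,\\[2pt] 1+(2w-1)^\beta-2w^\beta,&2w\ge\tau.\end{cases}$$
This function decreases strictly from $\rho(0)=1/2$ to $\rho(1)=0$.

**Proposition 3.1 (Gaussian and stable phases).** *Consider either version of the heuristic. Suppose that Assumption 2.1 holds and that $w<1$. Then*
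$$r_n=\begin{cases}\mu_n/2+o(\ell_n),&u\le v,\\ \mu_n-2v\ell_n+o(\ell_n),&u>v,\ \kappa_n\ge0,\\ 2v\ell_n+o(\ell_n),&u>v,\ \kappa_n<0.\end{cases}\tag{2}$$
*Moreover, there is a deterministic sequence $\varepsilon_n=n^{-\rho(w)+o(1)}$ with the following properties.*

*(i) If $2w\le\tau$, then $(R_n-r_n)/\varepsilon_n\Rightarrow\mathcal N(0,1)$.*

*(ii) If $2w>\tau$ and $u\ne v$, then*
$$\frac{R_n-r_n}{\varepsilon_n}\Rightarrow\mathcal S(a,\theta),\qquad a=(2w-1)^{1-\beta}.$$
*For $u>v$, we have $\theta=1$ if $\kappa_n\ge0$ and $\theta=0$ otherwise. For $u<v$, we have $\theta=1$ if $d\ge2$, and $\theta/(1-\theta)=\big(2^{(2-1/w)^{\beta-1}}-1\big)^a$ if $d=1$.*

*(iii) If $2w>\tau$ and $u=v$, every subsequence has a further subsequence along which the convergence in (ii) holds for some $\theta$.*

*Proof (sketch).* We approximate $D(r)$ by a sum of independent terms and invert (1). An observation at distance $x\ell_n$ from its centre has probability about $n^{-x^\beta}$. It can form a pair counted by $D$ with a fraction $n^{-(2w-x)^\beta}$ of the other observations. The variance is therefore carried by $x=2w/\tau$, whereas a sample only reaches $x=1$. If $2w<\tau$, many observations contribute and the limit is Gaussian. If $2w>\tau$, the extreme observations dominate, and their contributions have Pareto tails. See Appendix B.1. ∎

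We add two comments.

- The passage from Gaussian to stable fluctuations follows the mechanism known for the random energy model and for sums of random exponentials (Bovier et al., 2002; Ben Arous et al., 2005). Biroli and Mézard (2024) met it in kernel density estimation. Here the summand is a difference of two ball probabilities, and the radius is itself determined by the balance between the two counts.
- Jammalamadaka and Janson (1986) obtained infinitely divisible limits for triangular arrays of $U$-statistics, with applications to interpoint distances. Proposition 3.1 identifies the laws, thresholds and rates that the median heuristic produces.

### 3.3 Equal sample sizes

We now compare $H_n$ with the theoretical median. For $M=N$, let $\sigma_n^2$ be the variance of
$$\mathbb P(T_{XY}\le m_n\mid X)+\mathbb P(T_{XX}\le m_n\mid X).$$
This is the variance in the theorem of Garreau et al., once its two terms carry the weights $4\alpha$ and $4(1-\alpha)$ given by the last display of their proof.

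**Proposition 3.2 (Range of the central limit theorem).** *Suppose that Assumption 2.1 holds and that $M=N$.*

*(i) If $2u<\tau^{1-1/\beta}$, then $\sqrt n\,F_n'(m_n)(H_n-m_n)/\sigma_n\Rightarrow\mathcal N(0,1)$.*

*(ii) If $2u>\tau^{1-1/\beta}$, then $\mathbb P(H_n>m_n)\to1$.*

*(iii) If $u>0$, then $\sqrt{H_n/m_n}\to\max(1,\,2-2^{-1/\beta}/u)$ in probability.*

*(iv) Let $\beta_*=1.533\ldots$ be the unique root in $(1,\infty)$ of $2^{1-1/\beta}=1+2^{-1/(\beta-1)}$. If $\beta\ge\beta_*$, the limit in Proposition 3.1 is Gaussian for every $u$. If $\beta<\beta_*$, it is non-Gaussian exactly when $2u>\tau$.*

*(v) For the full-matrix variant with $u<1$, the limits in Proposition 3.1 also hold with $\sqrt{m_n}$ in place of $r_n$.*

For standard Gaussian noise and $\mu_n^2\sim c\log n$, these results read as follows.

| Version | Separation | Limit of $\sqrt{H_n/m_n}$ | Centring at $m_n$ | Exponent $\rho$ | Limit law |
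|---|---|---|---|---|---|
| standard | $c<12$ | $1$ | valid | $1/2-c/48$ | Gaussian |
| standard | $12<c\le16$ | $1$ | invalid | $1/2-c/48$ | Gaussian |
| standard | $16<c\le\infty$ | $2-4/\sqrt c$ | invalid | $1/6$ | Gaussian |
| full matrix | $c\le18$ | $1$ | valid | $1/2-c/48$ | Gaussian |
| full matrix | $18<c<32$ | $1$ | valid | $2(1-\sqrt{c/32})^2$ | stable, index $(\sqrt{c/8}-1)^{-1}$ |

Including the diagonal removes the bias in this range, but it produces stable limits even for Gaussian data.

### 3.4 Gaussian samples in arbitrary dimension

For separated Gaussian samples, the normality of the standard heuristic does not depend on the dimension being fixed or on spherical symmetry.

**Proposition 3.3 (Dimension-free normality).** *Let $M=N$, $P_n=\mathcal N(0,\Sigma_n)$ and $Q_n=\mathcal N(\delta_n,\Sigma_n)$, with $\Sigma_n$ positive definite, in any dimension $d_n$. Suppose that $n^2\pi_n\to0$ for some $t_n$, and that*
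$$\frac{\operatorname{tr}\Sigma_n^2+\delta_n^\top\Sigma_n\delta_n}{\|\Sigma_n\|_{\rm op}^2}\to\infty .\tag{3}$$
*Let $G_n$ be the distribution function of $T_{XY}$. There is a deterministic sequence with $n^{-1/2}\ll\eta_n\le2n^{-1/6}$ such that*
$$\frac{nG_n(H_n)-1}{\eta_n}\Rightarrow\mathcal N(0,1).$$

*Proof (sketch).* Ehrhard's inequality reduces the problem to a convex curve in the plane. An elementary inequality for this curve shows that the variance is carried by observations that do occur in the sample. Hypercontractivity gives the rate. See Appendix B.3. ∎

In this regime the heuristic estimates the $1/n$-quantile of the inter-distances. For $\Sigma_n=\mathrm I$, chi-squared tail bounds show that both hypotheses hold once $\|\delta_n\|^2\gg\sqrt{d_n\log n}+\log n$. In high dimension, a vanishing shift in each coordinate is therefore enough. The exponent $1/6$ is attained in fixed dimension, by (7) below.

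## 4 Consequences for the MMD statistic

Let $\widehat{\mathrm{MMD}}{}^2(r)$ be the unbiased quadratic-time statistic with kernel $\exp(-\|x-y\|^2/r^2)$, and let $\mathrm{MMD}^2(r)$ be its expectation. The value computed in practice is $\widehat{\mathrm{MMD}}{}^2(R_n)$.

**Proposition 4.1 (MMD with the median heuristic).** *Suppose that Assumption 2.1 holds, $M=N$ and $u>0$. Put $h=\max\big(\frac12,\,1-2^{-1/\beta}/(2u)\big)$. Then $\widehat{\mathrm{MMD}}{}^2(R_n)\to2-2e^{-1/h^2}$ in probability, and*
$$\frac{r_n}{\varepsilon_n}\Big(\widehat{\mathrm{MMD}}{}^2(R_n)-\mathrm{MMD}^2(r_n)\Big)=-\frac{4e^{-1/h^2}}{h^2}\cdot\frac{R_n-r_n}{\varepsilon_n}+o_{\mathbb P}(1).$$

The proof is in Appendix D. Such alternatives are easy to detect, so the proposition matters when the *value* of the MMD is used, for instance as a loss or to rank models.

**Loss of monotonicity.** As $u$ increases from $2^{-1/\beta}$ to $\infty$, the limit decreases strictly from $2-2e^{-4}\approx1.96$ to $2-2e^{-1}\approx1.26$. Of two distant samples, the statistic declares the farther one to be closer.

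**Source of the noise.** To first order, all fluctuations of the statistic come from the bandwidth. They exceed the standard deviation at a fixed bandwidth by a power of $n$, and they are stable whenever those of $R_n$ are.

## 5 Conclusion and future directions

For balanced samples, the median heuristic is governed by the shortest inter-distances and the longest intra-distances. We have found where this invalidates the theoretical median, which centring replaces it, and which limit laws result.

Three cases remain open. The first is $w=1$, where only $n^{o(1)}$ pairs matter; it never arises for the standard heuristic with $M=N$. The second is that of exponential or heavier tails. The third is the transition in growing dimension, since Proposition 3.3 only treats separated samples.

# Appendix

Section A proves Lemma 3.1 and Section B proves the propositions of Section 3. The technical lemmas are in Section C, and Section D proves Proposition 4.1.

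We drop the index $n$ from $\mu_n$ and $\ell_n$, and set
$$L=\log n,\qquad\lambda=\beta L/\ell,\qquad\Theta=L^{(d-1)/2}.$$
Under Assumption 2.1, each of $\ell$, $\lambda$ and $\Theta$ is $n^{o(1)}$. An exponent $-\infty$ means decay faster than any power of $n$.

## A Proof of Lemma 3.1

We have $\mathbb E|D(\sqrt{t_n})|\le n^2\pi_n=o(n)$ and $\kappa_n/n\to(1-z^2)/4$. By (1), $H_n>t_n$ if and only if $D(\sqrt{t_n})<\kappa_n$, which proves the first claim. With coin tosses the same bound holds, and $\kappa_n/n\Rightarrow(1-Z^2)/4$ for a standard normal $Z$. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 3.1

For a radius $r$, put $s=\mu-r$ and
$$g^+(x)=\mathbb P(\|x-\mu\mathbf e-\xi\|\le r),\qquad g^-(x)=\mathbb P(\|x-\xi\|>r),\qquad\psi=g^+-g^- .$$
Without an argument, these functions are evaluated at an independent copy of $\xi$. With $p^\pm=\mathbb Eg^\pm$, we have $\Delta(r)=MNp^+-Ip^-$.

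Since $\gamma<2$, we have $\kappa_n=o(n^2)$ and $|M-N|=O(n^{1-c})$ for some $c>0$. In particular, $MN\sim I\sim n^2/4$. Let $S_1$ and $S_2$ be the survival functions of $\|\xi\|$ and $\|\xi-\xi'\|$.

**Step 1: The centring.** As $r\to0$, we have $p^+\to0$ and $p^-\to1$ uniformly in $\mu$. Hence $\liminf r_n>0$.

Take $r=r_n$ and a subsequence along which $s/(2\ell)\to w_+$ and $r/(2\ell)\to w_-$, with possibly infinite limits. If $w_+<0$, then $p^+\to1$ and $p^-\to0$, which contradicts $\kappa_n=o(n^2)$. So $w_\pm\ge0$ and $w_++w_-=2u$. By Lemma C.1(a),
$$p^\pm=n^{-2w_\pm^\beta+o(1)}.$$

If $w_+\neq w_-$, one term of $\Delta(r_n)=\kappa_n$ dominates the other and fixes the sign of $\kappa_n$. In particular $\kappa_n\ne0$, so $|\kappa_n|\ge1/4$. Comparing exponents gives $\min(w_+,w_-)=v<u$.

If $w_+=w_-=u$, then $\gamma\le(2-2u^\beta)_+$. Since $w<1$, this forces $u\le v$. These two cases prove (2).

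Call a sign *active* if $w_\pm=w$. Both signs are active when $u\le v$. When $u>v$, only the sign of $\kappa_n$ is active, and the other one has $w_\pm>w$.

The derivatives of $p^+$ and $-p^-$ are integrals of the density of $\xi-\xi'$ over spheres of radius $r$. Consequently, for every $c>0$,
$$\Delta'(r_n)=n^{2-2w^\beta+o(1)},\qquad\sup_{|r-r_n|\le n^{-c}}\Big|\frac{\Delta'(r)}{\Delta'(r_n)}-1\Big|\to0.\tag{4}$$
The first relation is Lemma C.1(a). For the second, parametrize the spheres by direction. Points of norm above $3\ell$ contribute negligibly. At the other points the density changes by a factor $1+o(1)$, by Lemma C.1(b), and so does the Jacobian $r^{d-1}$.

In Steps 2–5, $r$ is any sequence with $r-r_n=O(n^{-c})$ for some $c>0$.

**Step 2: Decomposition of $D$.** Write $X_i=\xi_i$ and $Y_j=\mu\mathbf e-\xi_{M+j}$, where the $\xi_i$ are independent copies of $\xi$. With $\bar g^\pm=g^\pm-p^\pm$, the Hoeffding decomposition reads
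$$D(r)-\Delta(r)=\sum_{i\le M}\big(N\bar g^+-(M-1)\bar g^-\big)(\xi_i)+\sum_{i>M}\big(M\bar g^+-(N-1)\bar g^-\big)(\xi_i)+\mathcal R.\tag{5}$$
The remainder is a sum of orthogonal terms, one for each pair. Thus $\mathbb E\mathcal R^2\le MNp^++Ip^-=n^{2-2w^\beta+o(1)}$.

Let $\Gamma_n=\sum_{i\le n}(\psi(\xi_i)-\mathbb E\psi)$. Steps 3–5 provide a normalization
$$B=B_n(r)=n^{1-2w^\beta-\rho(w)+o(1)}$$
for which $\Gamma_n/B$ has the required limit. They also show that the sums of $\bar g^+$ and $\bar g^-$ over each sample are $O_{\mathbb P}(Bn^{o(1)})$.

The coefficients in (5) equal $n/2+O(n^{1-c})$. The remainder is $o_{\mathbb P}(nB)$ because $\rho(w)<1-w^\beta$, as we check below. Hence
$$D(r)-\Delta(r)=\frac n2\,\Gamma_n+o_{\mathbb P}(nB).\tag{6}$$

We next compute moments. For $q\ge1$ and an active sign,
$$\mathbb E(g^\pm)^q=n^{-J(q)+o(1)},\qquad J(q)=\min_x\big\{|x|^\beta+q(2w-x)_+^\beta\big\}.\tag{7}$$
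For the upper bound, use $g^+(x)\le S_1(s-\|x\|)$ and $g^-(x)\le S_1(r-\|x\|)$, divide the range of $\|\xi\|/\ell$ into short intervals, and apply Lemma C.1(a). This bound also holds for an inactive sign. For the lower bound, restrict $\xi$ to the unit ball around $x\ell\mathbf e$, where $x\in[0,2w]$ is the minimizer.

For $q=2$ the minimizer is $x_*=2w/\tau$, and
$$J(2)=(2w)^\beta\tau^{1-\beta}\le3w^\beta,\tag{8}$$
where the inequality follows by taking $x=w$. For $2w\le\tau$ we have $\rho=\frac12(1+J(2))-2w^\beta\le\frac12(1-w^\beta)$. For $2w>\tau$ we have $2w-1<w$. In both cases $\rho<1-w^\beta$.

**Step 3: The case $2w<\tau$.** We claim that $\operatorname{Var}\psi=n^{-J(2)+o(1)}$. By (7), only the lower bound needs proof.

Suppose that $w>0$. The function $g^-$ is even, and $g^+\le S_1(s)$ on the half-space $\{x\cdot\mathbf e\le0\}$. Therefore
$$\|g^-\|_2\le\sqrt2\big(\|\psi\|_2+S_1(s)\big),\qquad\|g^+\|_2\le\|\psi\|_2+\|g^-\|_2 .$$
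Both $S_1(s)$ and $|\mathbb E\psi|$ are at most $n^{-2w^\beta+o(1)}$. By (8), this is polynomially smaller than $n^{-J(2)/2}$. The claim follows from (7).

Suppose that $w=0$. Then $\mu$ and $r$ are $o(\ell)$, and $\mathbb E\psi\to0$. For any $\epsilon>0$, eventually $\psi\le-1/2$ on $\{\|\xi\|>\epsilon\ell\}$, an event of probability $n^{-\epsilon^\beta+o(1)}$. This proves the claim again.

Since $x_*<1$, Lemma C.2 gives $\Gamma_n/B\Rightarrow\mathcal N(0,1)$ with $B^2=n\operatorname{Var}\psi$. The bound on the separate sums follows from (7).

**Step 4: Tails of $g^\pm$ when $2w\ge\tau$.** Put $y=2w-1\in(0,1)$ and $a=y^{1-\beta}\in(1,2]$. Define
$$\zeta^+=\mu-\|\xi-\mu\mathbf e\|\le\xi\cdot\mathbf e,\qquad\zeta^-=\|\xi\|.$$
By spherical symmetry and log-concavity, $g^\pm(\xi)$ is a nondecreasing function of $\zeta^\pm$. It is the mass of a ball at distance $(s-\zeta^+)_+$ from the origin, or of the exterior of a ball at distance $(r-\zeta^-)_+$. For $0<z<\mu$, the set $\{\zeta^+>z\}$ is a ball of radius $\mu-z$ at distance $z$. Note that $\liminf\mu/\ell\ge4w>2$.

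Fix an active sign and omit it from the notation. Lemma C.1(b,c) has the following consequence. If $z/\ell\to x$ with $x$ near $1$, and $t$ is bounded, moving $z$ to $z+t/\lambda$ multiplies
$$\mathbb P(\zeta>z)\ \text{ by }\ e^{-tx^{\beta-1}+o(1)},\qquad\text{and the value of $g$ at $\zeta=z$ by }\ e^{t(2w-x)^{\beta-1}+o(1)}.\tag{9}$$

Define $z^\pm\sim\ell$ by $\mathbb P(\zeta^\pm>z^\pm)=1/n$. Let $b^\pm=n^{-y^\beta+o(1)}$ be the value of $g^\pm$ at $z^\pm$. Taking $x=1$ in (9) gives
$$n\mathbb P(g^\pm>tb^\pm)\to t^{-a},\qquad t>0.\tag{10}$$
The same lemma shows that $b^\pm$ changes by a factor $1+o(1)$ when $r$ is replaced by $r_n$.

Let $b$ be the largest of the active $b^\pm$. We show that, for both signs,
$$\lim_{K\to\infty}\limsup_n n\mathbb E(g/b-K)_+=0,\qquad\text{and, if }a<2,\qquad\lim_{\eta\to0}\limsup_n n\mathbb E\min(g/b,\eta)^2=0.\tag{11}$$

For an active sign it suffices to prove this with $b=b^\pm$. The function $x^\beta+2(2w-x)^\beta$ decreases strictly on $[0,1]$, because $x_*\ge1$. The function $x^\beta+(2w-x)_+^\beta$ increases strictly on $[1,\infty)$, because $w<1$. The argument for (7) therefore gives, for small $\epsilon>0$,
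$$n\mathbb E[g^2;\zeta<(1-\epsilon)\ell]=o(b^2),\qquad n\mathbb E[g;\zeta>(1+\epsilon)\ell]=o(b).$$

Divide the remaining range of $\zeta$ into the intervals $z^\pm+[k,k+1)/\lambda$. By compactness, (9) holds uniformly on this range. Iterating it, the $k$-th interval has probability at most $n^{-1}e^{-k+\epsilon'|k|}$, and $g\le Cb\,e^{k/a+\epsilon'|k|}$ on it. Here $\epsilon'$ can be made arbitrarily small by the choice of $\epsilon$. The first-moment series over $k>0$ is geometric and converges since $a>1$. The second-moment series over $k<0$ converges when $a<2$. This proves (11).

For an inactive sign, $g\le S_1(2w'\ell-\|\xi\|)$ for some $w'>w$. If $\epsilon$ is small, then $x^\beta+2(2w'-x)^\beta>1+2y^\beta$ on $[0,1+\epsilon]$. Hence
$$n\mathbb E[g^2;\|\xi\|\le(1+\epsilon)\ell]=o(b^2),\qquad n\mathbb E[g;\|\xi\|>(1+\epsilon)\ell]=o(b).$$
This gives (11), and also $n\mathbb P(g>tb)\to0$ for all $t>0$.

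**Step 5: Limit of $\Gamma_n$ when $2w\ge\tau$.** If both signs are active, pass to a subsequence along which $b^+/b^-$ converges in $[0,\infty]$. We claim that
$$n\mathbb P(\pm\psi>tb)\to c_\pm t^{-a},\qquad c_++c_->0.\tag{12}$$
With one active sign this follows from Step 4, and only that sign has $c_\pm>0$. Now let both signs be active.

Suppose that $d\ge2$, and fix $\eta>0$. The event $\{g^+>\eta b\}$ forces $\xi\cdot\mathbf e\ge(1-o(1))\ell$. Outside an event of probability $o(1/n)$, it therefore confines the direction of $\xi$ to any prescribed cap around $\mathbf e$. The event $\{g^->\eta b\}$ has probability $O(1/n)$ and is independent of this direction. So their intersection has probability $o(1/n)$, and (12) holds with $c_\pm=\lim(b^\pm/b)^a$.

Suppose that $d=1$. On $\{0<\xi<2\ell\}$ we have $\zeta^+=\zeta^-=\xi$, so $\lambda(z^--z^+)\to\log2$. By (9), $g^+/g^-$ tends to a constant $\omega\in[0,\infty]$ when $\xi=z^++O(1/\lambda)$. On $\{\xi<0\}$ we have $g^+\le S_1(s)=o(b)$, while $g^-$ is even. Thus (12) holds, with $c_-=0$ if $\omega=\infty$, and otherwise with
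$$(c_+,c_-)\ \text{ proportional to }\ \big((\omega-1)_+^a,\ 1+(1-\omega)_+^a\big).$$

We identify these constants when $u<v$. Then $\kappa_n=o(n^2p^\pm)$, so $p^+\sim p^-=S_2(r)$. We apply Lemma C.1(b,c).

- For $d=1$, we have $p^+\sim S_2(s)/2$. Hence $\lambda w^{\beta-1}(r-s)\to\log2$, and $\omega=\lim S_1(s-z^+)/S_1(r-z^+)=2^{(y/w)^{\beta-1}}$.
- For $d\ge2$, we have $p^+\asymp S_2(s)/\Theta$ and $S_1(z^-)\asymp S_1(z^+)/\Theta$. Hence $\lambda(r-s)\sim w^{1-\beta}\log\Theta$ and $\lambda(z^--z^+)\sim\log\Theta$. Since $w<1$, it follows that $b^-/b^+\asymp S_1(r-z^-)/S_1(s-z^+)\to0$. Thus $c_-=0$.

Since $|\psi|\le\max(g^+,g^-)$, the bounds (11) also hold for $|\psi|$.

If $a<2$, we apply the classical criterion for triangular arrays (Gnedenko and Kolmogorov, 1954, §25). It states that the tail limits (12), together with the bounds (11) on large and small jumps, imply convergence of $\Gamma_n/b$ to the centred infinitely divisible law with Lévy tails $c_\pm t^{-a}$ and no Gaussian part. Let $B\sim(c_++c_-)^{1/a}b$ be the $(1-1/n)$-quantile of $|\psi|$. Then
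$$-\Gamma_n/B\Rightarrow\mathcal S(a,\theta),\qquad\theta=c_+/(c_++c_-).$$
The limit is the same for all the sequences $r$ considered, and $B_n(r)\sim B_n(r_n)$. The separate sums are $O_{\mathbb P}(b)$ by (10) and (11).

If $a=2$, put $B^2=n\mathbb E[\psi^2;|\psi|\le b]$. By (12), $B/b\to\infty$. Since $J(2)=1+2y^\beta$, (7) shows that $B=n^{-y^\beta+o(1)}$ and bounds the separate sums. The terms with $|\psi|>b$ contribute $O(b)$ in $L^1$. Also, $n(\mathbb E|\psi|)^2=o(b^2)$ by (8). Lindeberg's theorem, applied to the truncated terms, gives $\Gamma_n/B\Rightarrow\mathcal N(0,1)$.

**Step 6: Inversion.** Set $A_n=nB_n(r_n)/2$ and $\varepsilon_n=A_n/\Delta'(r_n)=n^{-\rho(w)+o(1)}$. Since $\rho(w)>0$, (4) shows that $\Delta(r)-\kappa_n=O(A_n)$ implies $r-r_n=O(\varepsilon_n)$. Thus (6) applies to every such sequence. Lemma C.3 gives the stated limits for $(\Delta(R_n)-\kappa_n)/A_n$. By (4), this variable equals $(R_n-r_n)/\varepsilon_n+o_{\mathbb P}(1)$. ∎

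### B.2 Proof of Proposition 3.2

For $M=N$ we have $F_n(r^2)=\frac12(1+p^+-p^-)$. At $r=\sqrt{m_n}$ the probabilities $p^\pm$ therefore have a common value $p$, and
$$\Delta(\sqrt{m_n})=np/2 .$$
If $\mu\to\infty$, Lemma C.1(a), with $(\ell,L)$ replaced by $(\mu,V(\mu))$, gives $\sqrt{m_n}\sim\mu/2$ and $p\to0$. Together with (2), this proves (iii).

For the standard heuristic, $\kappa_n=n/4$, so
$$\frac{\Delta(\sqrt{m_n})-\kappa_n}{A_n}=\frac{p-1/2}{B_n(r_n)}.\tag{13}$$
Here $B_n(r_n)=n^{(1-J(2))/2+o(1)}$ if $2w\le\tau$, and $B_n(r_n)\to0$ otherwise. By (8), $J(2)-1$ has the sign of $2w-\tau^{1-1/\beta}$. Since $2v>\tau^{1-1/\beta}$, this is also the sign of $2u-\tau^{1-1/\beta}$.

In case (ii), the ratio (13) tends to $-\infty$, which proves the claim. In case (i) it tends to $0$, so $\sqrt{m_n}-r_n=o(\varepsilon_n)$. Lemma C.3(b) gives $B_n(r_n)\sim\sqrt n\,\sigma_n$. Moreover, $\Delta'(r)\sim n^2rF_n'(r^2)$. By (4), $2r_n\varepsilon_n\sim\sigma_n/(\sqrt nF_n'(m_n))$, and (i) follows from $H_n=R_n^2$.

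For (v), we have $\kappa_n=0$ and $\Delta(\sqrt{m_n})/A_n=p/B_n(r_n)=n^{\rho-1+o(1)}\to0$.

For (iv), put $x=1-1/\beta$, so that $2v-\tau=2^x-1-2^{1-1/x}$. This function vanishes at $0$ and $1$, is positive near $0$ and is negative near $1$. Its derivative has the sign of $(x-1+1/x)\log2+2\log x$, which first decreases and then increases. By Rolle's theorem there is exactly one root in $(0,1)$. Hence $2v>\tau$ exactly when $\beta<\beta_*$. ∎

### B.3 Proof of Proposition 3.3

We drop the index from $\Sigma_n$ and $\delta_n$, and now let $\xi\sim\mathcal N(0,\Sigma)$. With probability tending to one, all intra-distances are smaller than all inter-distances. We may therefore replace $D(r)$ by the number of inter-distances at most $r$, whose mean is $n^2G_n(r^2)/4$.

Take any radii with $p=G_n(r^2)\sim1/n$, and let $g(x)=\mathbb P(\|x-\delta-\xi\|\le r)$. As in (5),
$$D(r)-\mathbb ED(r)=\frac n2\sum_{i\le n}(g(\xi_i)-p)+O_{\mathbb P}(\sqrt n).\tag{14}$$

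**Step 1: Variance bounds.** The vectors $\xi-\xi'$ and $\xi-\xi''$ are jointly Gaussian with correlation $1/2$. For correlation $\varrho$, hypercontractivity (Nelson, 1973) bounds by $p^{2/(1+\varrho)}$ the probability that both fall in a set of probability $p$. Hence
$$\mathbb Eg^2\le p^{4/3}.$$

For a lower bound, put $W=\xi-\xi'$, $T=\|W-\delta\|^2$ and $f=4(\|\xi\|^2-\operatorname{tr}\Sigma-\delta\cdot\xi)$. Then $\mathbb E[f\mid W]=T-\mathbb ET$, and
$$\operatorname{Var}f\le4\operatorname{Var}T=32\big(\operatorname{tr}\Sigma^2+\delta^\top\Sigma\delta\big).$$
We have $\operatorname{Cov}(g(\xi),f)=\mathbb E[T-\mathbb ET;\,T\le r^2]\le-p(\mathbb ET-r^2)$. By the Cauchy–Schwarz inequality,
$$\frac{\sqrt{\operatorname{Var}g}}{p}\ge\frac{\mathbb ET-r^2}{2\sqrt{\operatorname{Var}T}}.$$
The $j$-th cumulant of $T$ is at most $C_j\|\Sigma\|_{\rm op}^{j-2}\operatorname{Var}T$, so (3) makes $T$ asymptotically normal. Since $p\to0$, the last ratio tends to infinity. Thus $\operatorname{Var}g\sim\mathbb Eg^2\gg n^{-2}$, and the remainder in (14) is negligible.

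**Step 2: Reduction to a convex curve.** Write $\xi=\Sigma^{1/2}Z$ and let $\nu$ be the standard Gaussian measure. Then $g(\xi)=\nu(Z+K)$ for an ellipsoid $K$. Define $U(z)=-\Phi^{-1}(\nu(z+K))$.

Ehrhard's inequality states that $\Phi^{-1}\circ\nu$ is concave under Minkowski combinations of convex sets (Ehrhard, 1983). It shows that $U$ is convex. By the Neyman–Pearson lemma, $U$ is also $1$-Lipschitz.

Applied to the sublevel sets of $U$, as in Paouris and Valettas (2018), Ehrhard's inequality shows that $t\mapsto\Phi^{-1}(\nu(U\le t))$ is concave. This function grows at rate at least $1$, because enlarging a set by $\epsilon$ raises $\Phi^{-1}\circ\nu$ by at least $\epsilon$ (Borell, 1975). Its inverse is therefore convex and $1$-Lipschitz.

It follows that $g(\xi)$ has the law of
$$\Phi\big(-\sqrt{2L}\;y_n(Z_1/\sqrt{2L})\big),$$
where $Z_1$ is standard normal and $y_n$ is convex, nonincreasing and $1$-Lipschitz. These properties give
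$$\tfrac12\Phi\big(-\sqrt{2L}\,y_n(0)\big)\le p\le2\Phi\big(-\sqrt{2L}\,y_n(0)/2\big),$$
so $y_n(0)$ is bounded. Along a subsequence of any subsequence, $(y_n)_+$ converges locally uniformly to a convex nonincreasing function $y\ge0$. Laplace's method gives
$$\mathbb Eg^q=n^{-J(q)+o(1)},\qquad J(q)=\min_x\{x^2+qy(x)^2\}.$$

**Step 3: Normality.** Since $p\sim1/n$, we have $J(1)=1$. So the graph of $y$ contains a point $(x_0,y_0)$ of the unit circle.

Let $x_*$ be the minimizer for $q=2$. Then $x_*=2ky(x_*)$, where $-k\le0$ is a subgradient of $y$ at $x_*$. If $x_*\ne0$, then $k>0$, and convexity gives
$$x_*\Big(k+\frac1{2k}\Big)=y(x_*)+kx_*\le y_0+kx_0\le\sqrt{1+k^2}<k+\frac1{2k}.$$
Hence $0\le x_*<1$, and Lemma C.2 shows that (14) is asymptotically normal.

Finally, evaluate $g$ at $p=1/n$, and put $\eta_n=2\sqrt{n\operatorname{Var}g}$ and $A_n=n\eta_n/4$. Step 1 gives $n^{-1/2}\ll\eta_n\le2n^{-1/6}$. Since $A_n=o(n)$, every admissible sequence in Lemma C.3 has $p\sim1/n$. That lemma concludes the proof. ∎

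## C Technical lemmas

**Lemma C.1 (Balls, exteriors and spheres).** *In the model of Section 2.2, let $W_1=\xi$ and $W_2=\xi-\xi'$, and fix $k\in\{1,2\}$. Let $A$ be a ball of radius $r$, its exterior, or its boundary. Suppose that $\liminf r>0$, and that the distance $x$ from $A$ to the origin satisfies $x/\ell\to y\in[0,\infty]$.*

*(a) The integral of the density of $W_k$ over $A$ is $n^{-k(y/k)^\beta+o(1)}$. For a sphere, the integral is taken against surface measure.*

*(b) The log-density of $W_k$ is $O(\lambda)$-Lipschitz on $\{\|z\|\le4\ell\}$. If $0<y<\infty$, then $-(\log S_k)'(x)\sim\lambda(y/k)^{\beta-1}$.*

*(c) Let $0<y<\infty$ and $x/r\to\varrho$. If $A$ is a ball and $\varrho<\infty$, or an exterior and $\varrho<1$, then $\mathbb P(W_k\in A)\sim CS_k(x)/\Theta$. The constant $C>0$ depends only on the type of $A$ and on $k,d,\beta,y,\varrho$. It equals $1/2$ when $d=1$.*

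*Proof.* Convolution preserves log-concavity, so $W_k$ has a density $e^{-V_k(\|z\|)}$ with $V_k$ convex and nondecreasing.

We first check that $V_2(t)\sim2V(t/2)$. Let $\|z\|=t$. Restricting the convolution integral to the unit ball around $z/2$ bounds it below by $ce^{-2V(t/2+1)}$. The inequality $V(\|z'\|)+V(\|z-z'\|)\ge2V(t/2)$ bounds it above by $C_\epsilon e^{-2(1-\epsilon)V(t/2)}$. Consequently, $V_k(y\ell)/L\to k(y/k)^\beta$.

(a) The part of $A$ within distance $1$ of a nearest point has measure bounded below, which gives the lower bound. The part of $A$ of norm at most $t$ has measure $O(1+t^d)$. Summing over shells of unit width gives the upper bound.

(b) The Lipschitz bound follows from convexity and $V_k(5\ell)=O(L)$. The variable $\|W_k\|$ has a log-concave density, so the functions $y\mapsto-L^{-1}\log S_k(y\ell)$ are convex. They converge to $k(y/k)^\beta$ by (a). Their derivatives therefore converge locally uniformly on $(0,\infty)$.

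(c) Condition on $\|W_k\|=t>x$, and let $U_1$ be a coordinate of a uniform unit vector. By the law of cosines, the conditional probability of $A$ is
$$\mathbb P\Big(1-U_1\le\frac{(t-x)\,(2r\pm(x-t))}{2t\,(r\pm x)}\Big),$$
with the upper signs for a ball and the lower signs for an exterior. The fraction is at most $C(t-x)/\ell$. It is equivalent to $(t-x)/(x(1\pm\varrho))$ when $t-x=o(\ell)$.

As $\epsilon\downarrow0$, we have $\mathbb P(1-U_1\le\epsilon)\sim c_d\,\epsilon^{(d-1)/2}$, with $c_1=1/2$. By (b) and log-concavity, the conditional law of $\lambda(\|W_k\|-x)$ given $\|W_k\|>x$ converges to an exponential law and has uniformly exponential tails. Since $\lambda\ell=\beta L$, integrating proves (c). ∎

**Lemma C.2 (A Lyapunov condition).** *Let $\beta>1$, let $y:\mathbb R\to[0,\infty)$ be convex, and set $J(q)=\min_x\{|x|^\beta+qy(x)^\beta\}$. Suppose that $\mathbb E|\psi_n|^q\le n^{-J(q)+o(1)}$ for $q\ge2$, and that $\operatorname{Var}\psi_n=n^{-J(2)+o(1)}$. If the minimizer $x_*$ for $q=2$ satisfies $|x_*|<1$, then the standardized sum of $n$ independent copies of $\psi_n$ converges in law to $\mathcal N(0,1)$.*

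*Proof.* The Lyapunov ratio of order $q$ is at most $n^{\chi(q)+o(1)}$, where
$$\chi(q)=1-J(q)-\tfrac q2(1-J(2)).$$
The minimizer is unique, so $J'(2)=y(x_*)^\beta$. Therefore $\chi(2)=0$ and $\chi'(2)=-\frac12(1-|x_*|^\beta)<0$. The ratio tends to $0$ for $q$ slightly larger than $2$. ∎

**Lemma C.3 (Inversion).** *Let $D$ be a random nondecreasing function whose mean $\Delta$ is continuous and strictly increasing. Suppose that $\{R_n\le r\}=\{D(r)\ge\kappa_n\}$ and $\Delta(r_n)=\kappa_n$. Let $A_n>0$ be such that, for every $t$, the number $\kappa_n+tA_n$ eventually lies in the range of $\Delta$. Call a sequence $r$ admissible if $\Delta(r)-\kappa_n=O(A_n)$.*

*(a) Suppose that $(D(r)-\Delta(r))/A_n\Rightarrow Z$ for all admissible $r$, with the same continuous limit law. Then $(\Delta(R_n)-\kappa_n)/A_n\Rightarrow-Z$.*

*(b) Suppose that $(D(r)-\Delta(r))/A_n(r)\Rightarrow\mathcal N(0,1)$ for all admissible $r$, where $A_n(r)>0$ and $A_n(r_n)=A_n$. Then $A_n(r)\sim A_n$, so that (a) applies.*

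*Proof.* For (a), choose $r$ with $\Delta(r)=\kappa_n+tA_n$. Then
$$\mathbb P(R_n\le r)=\mathbb P\big(D(r)-\Delta(r)\ge-tA_n\big)\to\mathbb P(-Z\le t).$$

For (b), take a subsequence along which $(\Delta(r)-\kappa_n)/A_n\to t$ and $A_n(r)/A_n\to c\in[0,\infty]$, and along which $r-r_n$ has constant sign. If $r\ge r_n$, then $D(r)\ge D(r_n)$. Comparing distribution functions gives $\Phi((x-t)/c)\le\Phi(x)$ for all $x\ne t$. Taking $x$ large of either sign forces $c=1$. The case $r\le r_n$ is symmetric. ∎

## D Proof of Proposition 4.1

By Proposition 3.1, $r_n/\mu\to h$ and $R_n/r_n\to1$ in probability. The average intra-distance is $O_{\mathbb P}(1)$, and so is the average of $\big|\|X_i-Y_j\|-\mu\big|$. The functions $e^{-x^2}$ and $x^2e^{-x^2}$ are Lipschitz, and $\mu\to\infty$. Hence, uniformly for $r$ between $r_n$ and $R_n$,
$$\widehat{\mathrm{MMD}}{}^2(r)\to2-2e^{-1/h^2},\qquad r\,\frac{\partial}{\partial r}\widehat{\mathrm{MMD}}{}^2(r)\to-\frac{4e^{-1/h^2}}{h^2}$$
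in probability. The first limit is the first claim.

At the deterministic radius $r_n$, replacing one $\xi_i$ by an independent copy changes the statistic by at most $C\|\xi_i-\xi_i'\|/(nr_n)$. By the Efron–Stein inequality,
$$\widehat{\mathrm{MMD}}{}^2(r_n)-\mathrm{MMD}^2(r_n)=O_{\mathbb P}\big(n^{-1/2}/r_n\big).$$
Since $w>0$, we have $\rho(w)<1/2$, so this error is $o_{\mathbb P}(\varepsilon_n/r_n)$. The second claim follows from the mean value theorem. ∎
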